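\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\vp}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title[How many bases are needed for stable phase retrieval?]
{How many bases are needed for stable phase retrieval on
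Cahill-Casazza-Daubechies sets?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
No frame does stable phase retrieval on the whole of an infinite-dimensional
Hilbert space. Cahill, Casazza and Daubechies obtained H\"older stability on
sets of vectors that are well approximated by a chain of finite-dimensional
subspaces. Freeman and Taylor then found sets of this kind, with fast rates of
approximation, on which recovery is Lipschitz. We prescribe an arbitrary chain
and an arbitrary rate, and ask how many bases are needed. One orthonormal basis
gives H\"older stability with every exponent less than one. For Lipschitz
stability, two orthonormal bases suffice in the real case and three in the
complex case, with an absolute constant. These numbers are optimal unless the
set is concentrated around a line at a square summable rate. In the complex
case two Riesz bases nevertheless always suffice. Outside the square summable
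regime, the best constant for two bases within $\delta$ of being orthonormal
has order $1/\delta$.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Phase retrieval and unions of bases}

Let $\cH$ be a separable infinite-dimensional Hilbert space over $\F=\R$ or
$\CC$, and put $r=\dim_\R\F$. A countable family $\Phi=(\varphi_n)$ in $\cH$ is
a \emph{frame} with bounds $0<A\le B$ if its \emph{analysis operator}
$T_\Phi f=(\langle f,\varphi_n\rangle)_n$ satisfies
\[
A\|f\|^2\le\|T_\Phi f\|_{\ell_2}^2\le B\|f\|^2\qquad\text{for all }f\in\cH.
\]
It is a Riesz basis when $T_\Phi:\cH\to\ell_2$ is invertible, and an
orthonormal basis when $T_\Phi$ is unitary. We write
\[
\cA_\Phi(f)=|T_\Phi f|,\qquad d(f,g)=\inf_{|\alpha|=1}\|f-\alpha g\|.
\]
Given $0<\sigma\le1$, the frame does \emph{$\sigma$-H\"older stable phase
retrieval} on a set $\mathcal S\subseteq\cH$ if, for some $C$,
\[
d(f,g)\le C(\|f\|+\|g\|)^{1-\sigma}\|\cA_\Phi(f)-\cA_\Phi(g)\|^\sigma
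\qquad\text{for all }f,g\in\mathcal S.
\]
When $\sigma=1$ we speak of \emph{Lipschitz stable}, or \emph{$C$-stable},
phase retrieval on $\mathcal S$.
\medskip

Lipschitz stability on $\mathcal S=\cH$ is impossible \cite{AG,CCD}, so some
prior information is required. By a \emph{filtration} we mean a chain
$\{0\}\neq V_1\subsetneq V_2\subsetneq\cdots$ of finite-dimensional subspaces
with dense union. The orthogonal projection onto $V_m$ is denoted by $P_m$.
Cahill, Casazza and Daubechies proved the following.

\begin{theorem}[Theorem 2.7 of \cite{CCD}]\label{T:CCD}
Suppose that a frame $\Phi$ does $G(m)$-stable phase retrieval on $V_m$ for each
$m$, where $G(m)\nearrow\infty$. If $\gamma>1$ and $R>0$, then $\Phi$ does
$\frac{\gamma-1}{\gamma}$-H\"older stable phase retrieval on
\[
\cB_\gamma(R)=\{f\in\cH:\|f-P_mf\|\le R\,G(m+1)^{-\gamma}\|f\|
\text{ for all }m\}.
\]
\end{theorem}

Freeman and Taylor \cite{FT} showed that the conclusion cannot be upgraded to
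Lipschitz stability in general. They also gave positive examples, on sets of
the following form.

\begin{definition}
A \emph{Cahill-Casazza-Daubechies set}, or \emph{CCD set}, is a set
\[
\cB=\{f\in\cH:\|f-P_mf\|\le\beta_{m+1}\|f\|\text{ for all }m\in\N\},
\]
where $(V_m)$ is a filtration and $1>\beta_2\ge\beta_3\ge\cdots$ are positive
numbers tending to $0$.
\end{definition}

In the examples of \cite{FT} the frame comes first, and the $\beta_m$ are then
taken small enough to suit it. If $\dim V_m=m$, the scalars are real and
$\sum\beta_m$ is small, a single Riesz basis is Lipschitz stable on $\cB$
\cite[Theorem 3.1]{FT}. For complex scalars, $\sum\beta_m^{1/2}$ is required to
be small and two frame vectors are used for each dimension
\cite[Theorem 3.2]{FT}. For general $V_1$, at least $r\dim V_1$ vectors are used
for each further dimension \cite[Section 4]{FT}. The first of these examples is
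striking, since a basis never does phase retrieval on all of $\cH$. It suggests
the following question.

\begin{problem}\label{P}
Given a CCD set $\cB$, what is the least number of orthonormal bases, or of
Riesz bases, whose union does H\"older or Lipschitz stable phase retrieval on
$\cB$?
\end{problem}

The answer is governed by the quantity
\[
\tau(\cB)=
\begin{cases}
\sum_{m\ge2}\beta_m^2\dim(V_m\ominus V_{m-1})&\text{if }\dim V_1=1,\\
\infty&\text{if }\dim V_1\ge2.
\end{cases}
\]

\begin{theorem}\label{T:main}
Let $\cB$ be a CCD set and let $\tau=\tau(\cB)$.
\begin{enumerate}[\rm(a)]
\item There is an orthonormal basis which does $\sigma$-H\"older stable phase
retrieval on $\cB$ for every $\sigma<1$.
\item The least number of bases whose union does Lipschitz stable phase
retrieval on $\cB$ is as follows.
\[
\begin{array}{l|ccc}
&\ \tau\le\frac1{10}\ &\ 1<\tau<\infty\ &\ \tau=\infty\ \\ \hline
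\F=\R,\text{ Riesz bases}&1&1&2\\
\F=\R,\text{ orthonormal bases}&1&2&2\\
\F=\CC,\text{ Riesz bases}&2&2&2\\
\F=\CC,\text{ orthonormal bases}&2&3&3
\end{array}
\]
For Riesz bases the first column is valid for all $\tau<\infty$.
\item Let $\F=\CC$, $\tau=\infty$ and $0<\delta<1$. The infimum of the stability
constants on $\cB$ of unions of two Riesz bases with bounds $(1-\delta)^2$ and
$(1+\delta)^2$ lies between $1/(5\delta)$ and $C_0/\delta$, where $C_0$ is an
absolute constant.
\end{enumerate}
\end{theorem}

The only case left undecided is that of orthonormal bases with
$1/10<\tau\le1$, where we show that the number is $r$ or $r+1$. Our upper bounds
are stronger than the table indicates. The constant for $r+1$ orthonormal bases
is absolute, however large $V_1$ is and however slowly $\beta_m$ decays.
Moreover, the same bases can serve countably many sets. In particular, for any
filtration, a union of $r+1$ orthonormal bases can satisfy the hypothesis of
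Theorem~\ref{T:CCD} and be Lipschitz stable on \emph{all} of the sets
$\cB_\gamma(R)$ at once (Corollary~\ref{C:all}). The frame of
\cite[Theorem 2.1]{FT} is Lipschitz stable on none of them.
\medskip

Let us compare these counts with those known in other settings. Four generic
orthonormal bases do phase retrieval on $\CC^n$ \cite{MV}, and four are needed
when $n\ge5$ \cite{CHST}. A prior can reduce the number of measurements. For
example, the power spectrum determines, up to sign, the points of a generically
rotated semi-algebraic subset of $\R^n$ of small enough dimension \cite{BDES}.
That is a uniqueness theorem proved by counting dimensions, whereas CCD sets are
infinite-dimensional. In infinite dimensions, local Lipschitz stability has
recently been proved for a continuous frame, the short-time Fourier transform
\cite{BDPRT}.

The result closest in form to ours is due to Liehr, Omer, Pineau and Taylor
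\cite{LOPT}. They show that on a separable $L_2$ space over a non-atomic
measure, three unitary operators can do stable phase retrieval on the whole
space, while two cannot. Bases correspond to counting measure, for which their
positive result is false. Their negative result does not locate the unstable
pairs in a given prior, and the last row of the table shows that its analogue
holds on some CCD sets and fails on others.
\medskip

Section~\ref{S:lower} contains the lower bounds. Section~\ref{S:one} treats
H\"older stability, Section~\ref{S:thin} treats sets with $\tau<\infty$, and
Section~\ref{S:general} contains the main construction. Inner products are
linear in the first variable. We put $\sgn z=z/|z|$ and $\sgn0=1$. Products,
moduli, signs and real parts of sequences are taken coordinatewise. When
$\dim V_1=1$, we fix an orthonormal basis $(e_n)$ such that each $V_m$ is spanned
by an initial segment, and for $n\ge2$ we set $b_n=\beta_m$ if
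$e_n\in V_m\ominus V_{m-1}$. Thus $\tau(\cB)=\sum_{n\ge2}b_n^2$.

\section{Obstructions to Lipschitz stability}\label{S:lower}

We begin with the negative results.

\begin{theorem}\label{T:lower}
Let $\cB$ be a CCD set.
\begin{enumerate}[\rm(a)]
\item If $\F=\R$ and $\tau(\cB)>B/A$, then no Riesz basis with bounds $A,B$ does
Lipschitz stable phase retrieval on $\cB$.
\item If $\F=\CC$, then no Riesz basis does Lipschitz stable phase retrieval on
$\cB$.
\item Let $\F=\CC$, $0\le\delta<1$ and $\tau(\cB)>(1+\delta)^2/(1-\delta)^2$. If
a union of two Riesz bases with bounds $(1-\delta)^2$ and $(1+\delta)^2$ does
$C$-stable phase retrieval on $\cB$, then $5C\delta\ge1$. In particular, two
orthonormal bases never suffice when $\tau(\cB)>1$.
\end{enumerate}
\end{theorem}

Call $f$ an \emph{inner point} of $\cB$ if $f\in\bigcup_mV_m$ and
$\|f-P_mf\|<\beta_{m+1}\|f\|$ for all $m$. We will linearize the problem, as in
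the local analysis of \cite[Section 4]{AAFG}, at an inner point where one
measurement vanishes.

\begin{lemma}\label{L:derivative}
Suppose that a frame $\Phi$ does $C$-stable phase retrieval on $\cB$. Let $f$ be
an inner point, let $\theta=\sgn T_\Phi f$, and let $\Omega$ be the support of
$T_\Phi f$. Then
\[
\|h\|\le C\|\one_\Omega\Re(\overline\theta\,T_\Phi h)\|
\qquad\text{for all $h\in\cH$ with }\langle h,f\rangle\in\R.
\]
\end{lemma}

\begin{proof}
For large $m$ we have $f\in V_m$ and $\langle P_mh,f\rangle=\langle h,f\rangle$.
By continuity we may therefore assume that $f,h\in V_m$. Only finitely many of
the inequalities defining $\cB$ are nontrivial on $V_m$, so $f\pm th\in\cB$ for
small $t>0$. For small $t$ we also have
$\langle f+th,f-th\rangle=\|f\|^2-t^2\|h\|^2>0$, and hence
$d(f+th,f-th)=2t\|h\|$. As $t\to0$, the sequence
\[
(2t)^{-1}\big(|T_\Phi(f+th)|-|T_\Phi(f-th)|\big)
\]
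tends to $\one_\Omega\Re(\overline\theta\,T_\Phi h)$ coordinatewise. It is
dominated by $|T_\Phi h|$, so the convergence holds in $\ell_2$.
\end{proof}

\begin{lemma}\label{L:zero}
If $(\varphi_n)$ is a frame with bounds $A,B$ and $\tau(\cB)>B/A$, then some
inner point of $\cB$ is orthogonal to some $\varphi_n$.
\end{lemma}

\begin{proof}
Every nonzero vector of $V_1$ is an inner point, which settles the case
$\dim V_1\ge2$. Otherwise, choose $N$ with $\sum_{k=2}^Nb_k^2>B/A$. Then
\[
\sum_n\sum_{k=2}^Nb_k^2|\langle e_k,\varphi_n\rangle|^2>B
\ge\sum_n|\langle e_1,\varphi_n\rangle|^2,
\]
so $\sum_{k=2}^Nb_k^2|\langle e_k,\varphi_n\rangle|^2
>|\langle e_1,\varphi_n\rangle|^2$ for some $n$. Hence there are scalars $z_k$
with $\sum|z_k|^2<1$ such that $f=e_1+\sum_{k=2}^Nz_kb_ke_k$ is orthogonal to
$\varphi_n$. For every $m$ we have
$\|f-P_mf\|<\beta_{m+1}\le\beta_{m+1}\|f\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
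For (a), take $f$ and $n$ from Lemma~\ref{L:zero}. There is a nonzero $h$
orthogonal to all $\varphi_j$ with $j\neq n$, and it violates
Lemma~\ref{L:derivative}. For (b), take any inner point $f$. As $T_\Phi$ is onto,
the real subspace $\{h:\Re(\overline\theta\,T_\Phi h)=0\}$ is
infinite-dimensional. It thus contains a nonzero $h$ with
$\langle h,f\rangle\in\R$, which again violates Lemma~\ref{L:derivative}.
\medskip

We turn to (c). Let $T_1,T_2$ be the two analysis operators. By
Lemma~\ref{L:zero}, there are an inner point $f$ of norm one and an index $n$
with $(T_1f)_n=0$. After multiplying the basis vectors by unimodular scalars, we
may assume that $T_1f$ and $T_2f$ are nonnegative sequences.

We claim that there are unitaries $U_1,U_2:\cH\to\ell_2$ with
\[
U_pf=T_pf/\|T_pf\|,\qquad\|U_p-T_p\|\le3\delta\qquad(p=1,2).
\]
The unitary factor $U_p^0$ in the polar decomposition of $T_p$ satisfies
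$\|U_p^0-T_p\|\le\delta$. So the unit vectors $x=U_p^0f$ and $y=T_pf/\|T_pf\|$
satisfy $\|x-y\|\le2\delta$. On a two-dimensional subspace containing them,
choose a unitary $Y$ of determinant one with $Yx=y$. Its eigenvalues are
conjugate, so $Y-I$ is a multiple of a unitary and $\|Y-I\|=\|x-y\|$. Extend $Y$
by the identity and put $U_p=YU_p^0$. This proves the claim.

Consider the real-linear map
\[
D:\cH\to\ell_2(\N;\R)\oplus\ell_2(\N;\R),\qquad Dh=(\Re U_1h,\Re U_2h),
\]
and let $D'h$ be $Dh$ with the $n$th coordinate of the first component deleted.
Put $\cH_f=\{h:\langle h,f\rangle\in\R\}$. Lemma~\ref{L:derivative} gives
\[
\|h\|\le C\|D'h\|+3\sqrt2\,C\delta\|h\|\qquad\text{for all }h\in\cH_f.
\]
Suppose that $5C\delta<1$. Then $D'$, and hence $D$, is bounded below on
$\cH_f$. Since $\cH=\cH_f\oplus\R if$ and $D(if)=0$, the kernel of $D$ is
$\R if$ and its range is the closed subspace $D(\cH_f)$.

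Unitarity now lets us read off the cokernel of $D$ from its kernel. Let $(u,v)$
be a pair of real sequences orthogonal to the range. Then
$\Re\langle h,U_1^*u+U_2^*v\rangle=0$ for all $h$, so
$z:=U_1^*u=-U_2^*v$. It follows that
\[
D(iz)=(\Re(iu),-\Re(iv))=0.
\]
Thus $z\in\R f$, so $u\in\R U_1f$ and $u_n=0$. Consequently $(\one_{\{n\}},0)$
is orthogonal to every such pair $(u,v)$, and therefore equals $Dh$ for some
$h\in\cH_f$. Then $h\ne0$ and $D'h=0$, a contradiction.
\end{proof}

\section{H\"older stability from one orthonormal basis}\label{S:one}

We next show that the hypothesis of Theorem~\ref{T:CCD} requires no redundancy
at all, even when $G$ grows arbitrarily slowly.

\begin{theorem}\label{T:one}
Let $(V_m)$ be a filtration and let $6\le G(1)\le G(2)\le\cdots$ tend to
infinity. There is an orthonormal basis of $\cH$ which does $G(m)$-stable phase
retrieval on $V_m$ for every $m$.
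\end{theorem}

We use two properties of Gaussian frames, the second of which is needed only in
Section~\ref{S:general}. Estimates of this type are standard, see for instance
\cite{EM,XXX}. Since we need no bound on the number of vectors, there is a short
proof. Put $c_0=1/200$.

\begin{lemma}\label{L:Gauss}
Let $V$ be a finite-dimensional Hilbert space over $\F$. For every sufficiently
large $M$ there is a linear isometry $F:V\to\F^M$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $d(a,b)\le3\big\||Fa|-|Fb|\big\|$ for all $a,b\in V$.
\item If $a\ne0$ and $\langle a,b\rangle\in\R$, then at least $0.95M$ indices
$\nu$ satisfy both
\[
|(Fa)_\nu|\ge c_0M^{-1/2}\|a\|\quad\text{and}\quad
\big|\Re\big(\overline{\sgn(Fa)_\nu}\,(Fb)_\nu\big)\big|\ge c_0M^{-1/2}\|b\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent standard Gaussian vectors in
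$V$, normalized by $\mathbb E|\langle a,\gamma\rangle|^2=\|a\|^2$. Put
$T_Ma=M^{-1/2}(\langle a,\gamma_\nu\rangle)_{\nu\le M}$. Almost surely
$N_M=(T_M^*T_M)^{-1/2}$ is defined for large $M$ and tends to $I$. We take
$F=T_MN_M$.

Let $\psi(a,b,\gamma)$ be continuous, and bounded by a multiple of
$1+\|\gamma\|^2$ for $\|a\|,\|b\|\le2$. By the uniform law of large numbers
\cite[Theorem 2]{J}, its empirical means almost surely converge to its
expectation, uniformly on this compact set. The expectation is continuous in
$(a,b)$, so
\begin{equation}\label{E:LLN}
\frac1M\sum_{\nu=1}^M\psi(N_Ma,N_Mb,\gamma_\nu)\longrightarrow
\mathbb E\psi(a,b,\gamma)\quad\text{uniformly for }\|a\|,\|b\|\le1.
\end{equation}

By the orthogonal reduction of \cite[Theorem 1.1]{AAFG} and \cite{FOPT}, it is
enough to check (i) when $a\perp b$ and $\|b\|\le\|a\|=1$. Take
$\psi=(|\langle a,\gamma\rangle|-|\langle b,\gamma\rangle|)^2$. The two inner
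products are independent and $(\mathbb E|\langle a,\gamma\rangle|)^2\le\pi/4$.
Hence $\mathbb E\psi\ge(1-\pi/4)d(a,b)^2$. Since $1-\pi/4>1/9$ and $d(a,b)\ge1$,
(i) follows from \eqref{E:LLN}.

For (ii) we may assume that $\|a\|=\|b\|=1$. Put $Z=\langle a,\gamma\rangle$,
$Y=\Re(\overline{\sgn Z}\langle b,\gamma\rangle)$ and $t=\langle b,a\rangle$.
Then $Y=t|Z|+\sqrt{1-t^2}\,Z'$, where $Z'$ is a real Gaussian of variance $1/r$
independent of $Z$. Both $|Z|$ and $Z'$ have densities bounded by $1$, so $Y$ has
density bounded by $\sqrt2$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal
to $0$ on $[0,c_0]$ and to $1$ on $[2c_0,\infty)$. The function
$\psi=\chi(|Z|)\chi(|Y|)$ is continuous, and
$\mathbb E\psi\ge1-2c_0-4\sqrt2c_0>0.96$. Now (ii) follows from \eqref{E:LLN}.
\end{proof}

The counterexample of \cite{FT} uses a union of uniformly stable frames with
weights $2^{-k}$. We will dilate such a family to an orthonormal system, as in
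Naimark's theorem (see \cite{HL}). The point is to do this inside $\cH$, in such
a way that the $k$th subspace does not see what is added to the $k$th frame.

\begin{proof}[Proof of Theorem~\ref{T:one}]
Inductively choose $m_1<m_2<\cdots$ and integers $M_k$ so that, with
$E_k=V_{m_k}$, Lemma~\ref{L:Gauss} applies with $M=M_k$ in dimension $\dim E_k$,
and
\[
G(m_k)\ge6\cdot3^k,\qquad\dim(E_{k+1}\ominus E_k)\ge M_1+\dots+M_k.
\]
It suffices to find an orthonormal system which is $6\cdot3^{k-1}$-stable on
$E_k$ for each $k$, since completing it to a basis can only improve stability.

We first make room for the dilation. For each $l\ge2$, choose orthonormal vectors
$e_{j,k,l}\in E_l\ominus E_{l-1}$, indexed by $k<l$ and $j\le M_k$. The vectors
\[
u_{j,k}=\sum_{l>k}2^{(k-l)/2}e_{j,k,l}\qquad(k\ge1,\ j\le M_k)
\]
are orthonormal. Let $N_k=\operatorname{span}_ju_{j,k}\subseteq E_k^\perp$, let
$N=\bigoplus_kN_k$, and let $Q$ be the orthogonal projection onto $N^\perp$. The
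projections of the vectors $u_{j,l}$ onto $E_k$ are mutually orthogonal, and
their squared norms are at most $1-2^{1-k}$. Therefore
\begin{equation}\label{E:transversal}
\|Qf\|^2\ge2^{1-k}\|f\|^2\qquad\text{for all }f\in E_k.
\end{equation}
In particular $\dim QE_k=\dim E_k$. By Lemma~\ref{L:Gauss}(i), the space $QE_k$
has a Parseval frame $(x_{j,k})_{j\le M_k}$ which does $3$-stable phase
retrieval.

Index the unit vector basis of $\ell_2$ as $(\xi_{j,k})$ and define
$X:\ell_2\to N^\perp$ by $X\xi_{j,k}=2^{-k}x_{j,k}$. Then $\|X\|^2\le1/3$. Put
\[
z_{j,k}=(I-X^*X)^{1/2}\xi_{j,k},\qquad
Z_k=\overline{\operatorname{span}}\{z_{j,l}:l\ge k,\ j\le M_l\}.
\]
As $(I-X^*X)^{1/2}$ is invertible, we have $Z_1=\ell_2$, $\bigcap_kZ_k=\{0\}$
and $\dim(Z_k\ominus Z_{k+1})=M_k$. Hence there is a unitary $Y:\ell_2\to N$
taking $Z_k\ominus Z_{k+1}$ onto $N_k$ for every $k$. The operator
$X+Y(I-X^*X)^{1/2}$ is an isometry, so the vectors
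\[
\varphi_{j,k}=2^{-k}x_{j,k}+Yz_{j,k}
\]
form an orthonormal system $\Phi$. Moreover
$Yz_{j,k}\in\bigoplus_{l\ge k}N_l\subseteq E_k^\perp$, and so
$\langle f,\varphi_{j,k}\rangle=2^{-k}\langle Qf,x_{j,k}\rangle$ for $f\in E_k$.
By \eqref{E:transversal}, all $f,g\in E_k$ satisfy
\[
d(f,g)\le2^{(k-1)/2}d(Qf,Qg)
\le6(2\sqrt2)^{k-1}\|\cA_\Phi(f)-\cA_\Phi(g)\|.
\]
Since $2\sqrt2<3$, this completes the proof.
\end{proof}

The truncation argument of \cite{CCD} now brings us as close to Lipschitz
stability as we please.

\begin{corollary}\label{C:one}
Let $\cB$ be a CCD set. Let $\omega:(0,1]\to[1,\infty)$ be nonincreasing, with
$\omega(t)\to\infty$ and $t\omega(t)\to0$ as $t\to0$. There is an orthonormal
basis $\Phi$ such that, for all $f,g\in\cB$ with $\|f\|+\|g\|\le1$,
\[
d(f,g)\le13\,\Delta\,\omega(\Delta),\qquad\text{where }
\Delta=\|\cA_\Phi(f)-\cA_\Phi(g)\|.
\]
The right side is interpreted as $0$ when $\Delta=0$.
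\end{corollary}

\begin{proof}
Put $\beta_1=1$ and apply Theorem~\ref{T:one} with $G(m)=6\omega(\beta_m)$. We
have $\Delta\le1$ and $\|f-P_mf\|+\|g-P_mg\|\le\beta_{m+1}$. As $\cA_\Phi$ is
$1$-Lipschitz,
\[
d(f,g)\le d(P_mf,P_mg)+\beta_{m+1}
\le6\omega(\beta_m)(\Delta+\beta_{m+1})+\beta_{m+1}.
\]
If $\Delta=0$, let $m\to\infty$. Otherwise choose $m$ with
$\beta_{m+1}<\Delta\le\beta_m$.
\end{proof}

\begin{remark}
The proof uses only the bounds on the norms and tails of $f$ and $g$. Taking for
$V_m$ the trigonometric polynomials of degree less than $m$, we obtain an
orthonormal basis of $L_2(\mathbb T)$ which does phase retrieval on the whole
Sobolev space $H^1(\mathbb T)$, with a log-Lipschitz $L_2$ estimate on each ball
of that space.
\end{remark}

\section{Lipschitz stability near a line}\label{S:thin}

When $\tau(\cB)$ is finite, it is possible to keep every measurement away from
zero. Part (a) below is the construction of \cite[Theorem 3.1]{FT}, run under
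the optimal summability condition. Part (b) is an orthonormal version of
\cite[Theorems 3.1 and 3.2]{FT}.

\begin{theorem}\label{T:thin}
Let $\cB$ be a CCD set and let $\tau=\tau(\cB)$.
\begin{enumerate}[\rm(a)]
\item If $\F=\R$ and $\tau<\infty$, then some Riesz basis does Lipschitz stable
phase retrieval on $\cB$.
\item If $\tau\le1/10$, then some union of $r$ orthonormal bases does $13$-stable
phase retrieval on $\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\cH$ with $\ell_2$ by means of $(e_n)$. After multiplication by a
unimodular scalar, each $f\in\cB$ has the form $f=ae_1+w$ with $a\ge0$ and
$w\perp e_1$. We consider only vectors normalized in this way. With
$\lambda=(1-\beta_2^2)^{-1/2}$ we have $\|f\|\le\lambda a$, and so
\begin{equation}\label{E:order}
|w_n|\le\lambda b_na\qquad(n\ge2).
\end{equation}
For (a), put $Tf=f+\lambda\langle f,e_1\rangle\sum_{n\ge2}b_ne_n$. This operator
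is bounded and invertible, and $Tf\ge0$ by \eqref{E:order}. Hence
$d(f,g)\le\|T^{-1}\|\,\||Tf|-|Tg|\|$ on $\cB$.
\medskip

For (b), let $u=\tau^{-1/2}\sum_{n\ge2}b_ne_n$. As $\beta_2^2\le\tau\le1/10$, we
have $\lambda\sqrt\tau\le1/3$. Thus $|w_n|\le au_n/3$ and
$|\langle w,u\rangle|\le a/3$. Let $U$ be the rotation of
$\operatorname{span}\{e_1,u\}$ taking $e_1$ to $v=(e_1+u)/\sqrt2$, extended by
the identity. Its matrix is real, and
\[
Uf=av+w-\langle w,u\rangle\big(2^{-1/2}e_1+(1-2^{-1/2})u\big).
\]
It follows that $|(Uf)_n-av_n|\le\frac23av_n$ for every $n\ge1$. So all
coordinates of $Uf$ lie in the sector
$\Sigma=\{z:\Re z\ge0,\ |\Im z|\le\frac23|z|\}$. In the real case this means that
$Uf\ge0$, and $U$ does $1$-stable phase retrieval on $\cB$.

In the complex case we add the unitary $U'(ae_1+w)=U(ae_1+iw)$. The coordinates
of $U'f$ also lie in $\Sigma$. If $z,z'\in\Sigma$ are not both zero, then
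$|z|-|z'|=\Re(\overline\zeta(z-z'))$ with $\zeta=(z+z')/(|z|+|z'|)$. Here
$\Re\zeta\ge\sqrt5/3$ and $|\Im\zeta|\le2/3$, so that
\begin{equation}\label{E:sector}
\tfrac{\sqrt5}3|\Re(z-z')|\le\big||z|-|z'|\big|+\tfrac23|\Im(z-z')|.
\end{equation}
Write $h=f-g=te_1+x+iy$, where $t\in\R$ and $x,y$ are real sequences orthogonal
to $e_1$. The real part of $(Uh,U'h)$ is $(U(te_1+x),U(te_1-y))$, which has norm
at least $\|h\|$. The imaginary part is $(Uy,Ux)$, which has norm at most
$\|h\|$. By \eqref{E:sector}, the union of the two bases is stable with constant
$3/(\sqrt5-2)<13$.
\end{proof}

\section{Lipschitz stability for arbitrary rates}\label{S:general}

Call $\cK\subseteq\cH$ a \emph{compact cone} if it is closed under scalar
multiplication and its unit vectors form a relatively compact set. Examples are
finite-dimensional subspaces, CCD sets, the sets $\cB_\gamma(R)$ with
$\gamma,R>0$, and finite unions of these.

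\begin{theorem}\label{T:general}
There is an absolute constant $C_0\geq1$ with the following property. Let
$\cK_1,\cK_2,\dots$ be compact cones and let $C_0\le G(1)\le G(2)\le\cdots$ tend
to infinity.
\begin{enumerate}[\rm(a)]
\item There are $r+1$ orthonormal bases whose union does $G(j)$-stable phase
retrieval on $\cK_j$ for every $j$.
\item For each $0<\delta<1$ there are an orthonormal basis $\Phi$ and a Riesz
basis $\Psi$ with $\|T_\Phi-T_\Psi\|\le\delta$ whose union does
$\delta^{-1}G(j)$-stable phase retrieval on $\cK_j$ for every $j$.
\end{enumerate}
\end{theorem}

We borrow from \cite{FT} the idea of adding a small multiple of the main part of
the signal to its tail, where it acts as a reference and makes the measurements
almost linear. By Lemma~\ref{L:zero}, the reference cannot in general dominate
every coordinate. We will only make it dominate long blocks of coordinates in
norm. This linearizes $90\%$ of the measurements in each block, and the next
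lemma shows that any $90\%$ are enough. It is a variant of Kashin's splitting
theorem \cite{K}, proved by the usual net argument.

Suppose that $n=M\ell$, and divide $\{1,\dots,n\}$ into $M$ consecutive
\emph{groups} of size $\ell$. A \emph{step vector} is a vector in $\F^n$ which is
constant on each group.

\begin{lemma}\label{L:Kashin}
There is an absolute constant $c_1>0$ such that, whenever $\ell\ge30$, there are
unitaries $O_1,\dots,O_{r+1}$ of $\F^n$ satisfying
\[
\max_{1\le p\le r+1}
\big\|\one_{\Omega_p}\big(\Re(\overline{\theta_p}\,O_pw)+s_p\big)\big\|
\ge c_1\|w\|
\]
for all $w\in\F^n$, all sets $\Omega_p$ with $|\Omega_p|\ge0.9n$, all step
vectors $\theta_p$ with unimodular entries, and all real step vectors $s_p$.
\end{lemma}

\begin{proof}
For $|\Omega|\ge0.9n$, let $P_\Omega$ be the orthogonal projection of $\R^n$ onto
the vectors which are supported in $\Omega$ and sum to zero on each group. Its
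rank $k$ satisfies $0.8n\le k<n$. If $x\in\R^n$ and $s$ is a real step vector,
then $\|\one_\Omega(x+s)\|\ge\|P_\Omega x\|$.

Let $z$ be uniformly distributed on the sphere of $\R^N$ and let $P$ be an
orthogonal projection of rank $k<N$. By \cite[Lemma 2.2]{DG},
$\mathbb P(\|Pz\|^2\le\beta k/N)\le(e\beta)^{k/2}$ for $0<\beta<1$. We apply this
in $\F^n=\R^{N}$, where $N=rn$ and $k\ge0.4N$. For a Haar distributed unitary
$O$, a fixed unit vector $w$ and a fixed $\theta$, it gives
\[
\mathbb P\big(\|P_\Omega\Re(\overline\theta\,Ow)\|\le t\big)\le(3t)^{0.8n}
\qquad(0<t<1/3).
\]

Choose the $O_p$ independently and let $0<c<1/9$. The sphere of $\F^n$ has a
$c$-net of size at most $(3/c)^{rn}$. The tuples $(\theta_p)$ have a $c$-net in
the supremum norm of size at most $(7/c)^{3M}\le(7/c)^{n/10}$. There are at most
$8^n$ tuples $(\Omega_p)$. If the conclusion fails with $c_1=c$, then for some
$(\Omega_p)$ and some points $w$, $(\theta_p)$ of the nets we have
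$\|P_{\Omega_p}\Re(\overline{\theta_p}\,O_pw)\|\le3c$ for all $p$. The
probability of this is at most
\[
(3/c)^{rn}(7/c)^{n/10}8^n(9c)^{0.8(r+1)n}.
\]
The total exponent of $c$ is $(0.7-0.2r)n\ge0.3n$. Hence the probability is less
than one when $c$ is a sufficiently small absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}]
We may assume that the cones increase. Let $0<\eta\le1$ be a parameter and put
\[
\vp_1=1/40,\qquad\vp_{k+1}=\eta\vp_k^2.
\]
For an absolute constant $K\ge1$, we will prove (a) with $\eta=1/K$ and (b) with
$\eta=\delta/K$, in both cases with $K/\vp_j$ in place of $G(j)$. This implies
the theorem with $C_0=40K$. Indeed, the $\vp_j$ do not depend on the cones, so we
may choose $m_1<m_2<\cdots$ with $G(m_j)\ge K/\vp_{j+1}$ and apply the result to
the cones $\cK_{m_j}$. Below, $\lesssim$ denotes an inequality up to an absolute
constant, which in particular is independent of $\eta$, $\delta$ and $j$.
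\medskip

\emph{The blocks.}
Identify $\cH$ with $\ell_2$. We divide $\N$ into consecutive finite intervals
$I_0,I_1,\dots$ of lengths $n_k$. Let $Q_k$ be the projection onto
$W_k=\F^{I_k}$ and let $\Pi_k=Q_0+\dots+Q_{k-1}$. Coordinate projections converge
uniformly on relatively compact sets. Choosing $n_0,n_1,\dots$ successively and
large enough, we can thus arrange that for every $k\ge1$,
\begin{equation}\label{E:tails}
\|f-\Pi_kf\|\le\vp_{k+2}\|f\|\qquad\text{for all }f\in\cK_{k+1},
\end{equation}
and that $n_k=M_k\ell_k$, where $\ell_k\ge30$ and Lemma~\ref{L:Gauss} provides
isometries
\[
F_k:\Pi_k\cH\to\F^{M_k},\qquad F_k':W_{k-1}\to\R^{\ell_k}.
\]
Here $F_k'$ is real-linear, and comes from the real case of the lemma applied to
$W_{k-1}$ viewed as a real Hilbert space. We divide $I_k$ into $M_k$ groups of
size $\ell_k$.

For $a\in\Pi_k\cH$, let $J_ka\in W_k$ be the step vector with value
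$\ell_k^{-1/2}(F_ka)_\nu$ on the $\nu$th group. Then $J_k$ is an isometry which
satisfies Lemma~\ref{L:Gauss}(ii) with $n_k$ in place of $M$.

Put $F_k''=F_k'$ if $\F=\R$, and $F_k''w=2^{-1/2}(F_k'w-iF_k'(iw))$ if $\F=\CC$.
This is an $\F$-linear isometry with $\Re F_k''w=r^{-1/2}F_k'w$. Let
$S_k:W_{k-1}\to W_k$ be the isometry which places a copy of $M_k^{-1/2}F_k''w$ on
each group. For a unimodular scalar $\alpha$ we have
$\Re(\alpha F_k''w)=r^{-1/2}F_k'(\alpha w)$. Applying Lemma~\ref{L:Gauss}(ii) on
each group, we see that for every step vector $\theta$ with unimodular entries,
\begin{equation}\label{E:spread}
\big|\big\{\nu\in I_k:|\Re(\overline\theta\,S_kw)_\nu|
\ge c_0(2n_k)^{-1/2}\|w\|\big\}\big|\ge0.95n_k.
\end{equation}
Finally, define operators on $\cH$ by
\[
J=\sum_{k\ge1}\vp_kJ_k\Pi_k,\qquad S=\sum_{k\ge2}S_kQ_{k-1}.
\]
Then $\|S\|\le1$ and $\|J\|\le1/20$. Since $\Pi_lQ_k=0$ for $l\le k$, we also
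have $\|JQ_k\|\le2\vp_{k+1}$.
\medskip

\emph{The unitaries.}
Let $O$ be a unitary which leaves each $W_k$ invariant. We would like to measure
with $O+J$, but this operator is not unitary. We therefore put
\[
X=O^*J-J^*O,\qquad L=\sum_{q\ge0}\frac{X^q}{(q+1)!},\qquad U=Oe^X.
\]
(Exponentials of skew-adjoint operators with rapidly decreasing weights also
appear in the uniqueness theorem of \cite{LOPT}.) As $X^*=-X$ and
$\|X\|\le1/10$, the operator $U$ is unitary and $\|L-I\|\le0.06$. From
$U=O+OXL=O+JL-OJ^*OL$ we obtain, for $k\ge1$,
\begin{equation}\label{E:block}
Q_kU=\vp_kJ_k\Pi_kL+OQ_k+R_k,\qquad
\|R_k\|=\|Q_kJ^*OL\|\le3\vp_{k+1}.
\end{equation}

Let $T$ be either $U$ or $U+\delta S$, let $f\in\cK_j$ and let $k\ge j$. By
\eqref{E:tails} we have $\|Q_kf\|\le\vp_{k+1}\|f\|$. Also $Q_1S=0$, and if
$k\ge2$ then $\|Q_kSf\|=\|Q_{k-1}f\|\le\vp_{k+1}\|f\|$, because $f\in\cK_k$.
Together with \eqref{E:tails} and \eqref{E:block}, this gives
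\begin{equation}\label{E:reference}
\|Q_kTf-\vp_kJ_k\Pi_kLf\|\le5\vp_{k+1}\|f\|,\qquad
\|\Pi_kLf-f\|\le0.1\|f\|.
\end{equation}
\smallskip

\emph{Linearization.}
Fix $j$ and $f,g\in\cK_j$. We may assume that $\max(\|f\|,\|g\|)=1$ and
$\langle f,g\rangle\ge0$. Put $h=f-g$, so that $\|h\|=d(f,g)$. For $k\ge j$ let
\[
a_k=\Pi_kL(f+g),\qquad\theta_k=\sgn J_ka_k\in W_k.
\]
The step vector $\theta_k$ is the same for both choices of $T$. By
\eqref{E:reference} we have $\|a_k-(f+g)\|\le0.2$. As $\|f+g\|\geq 1$, it follows
that $\|a_k\|\ge0.8$.

For the moment fix $k\geq j$, and write $x=Q_kTf$, $y=Q_kTg$, $z=\vp_kJ_ka_k$ and
$\rho=\vp_kn_k^{-1/2}$. By \eqref{E:reference},
\[
\|x\|+\|y\|\le4\vp_k,\qquad\|x+y-z\|\le10\vp_{k+1}\le10\eta\vp_j\vp_k.
\]
Let $\Omega_k(T)$ be the set of $\nu\in I_k$ such that
\[
|x_\nu|+|y_\nu|\le40\rho,\qquad
|x_\nu+y_\nu-z_\nu|\le100\eta\vp_j\rho,\qquad
|z_\nu|\ge0.8c_0\rho.
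\]
By Chebyshev's inequality, each of the first two conditions fails for at most
$0.01n_k$ indices. By Lemma~\ref{L:Gauss}(ii), the third fails for at most
$0.05n_k$ indices. Thus $|\Omega_k(T)|\ge0.9n_k$. The identity
$|x|^2-|y|^2=\Re\big(\overline{(x+y)}(x-y)\big)$ gives, coordinatewise,
\[
|z|\,\big|\Re\big(\overline{\theta_k}(x-y)\big)\big|
\le(|x|+|y|)\big||x|-|y|\big|+|x+y-z|\,|x-y|.
\]
Hence
$|\Re(\overline{\theta_k}(x-y))|\lesssim\big||x|-|y|\big|+\eta\vp_j|x-y|$ on
$\Omega_k(T)$. Summing the squares over all blocks $k\ge j$ and using
$\|T\|\le2$, we conclude that
\begin{equation}\label{E:linear}
\Lambda(T):=\Big(\sum_{k\ge j}
\big\|\one_{\Omega_k(T)}\Re(\overline{\theta_k}\,Q_kTh)\big\|^2\Big)^{1/2}
\lesssim\big\||Tf|-|Tg|\big\|+\eta\vp_j\|h\|.
\end{equation}
\smallskip

\emph{Reduction to the tail of $h$.}
We claim that
\begin{equation}\label{E:head}
\vp_j\|h\|\lesssim\Lambda(U)+\|h-\Pi_jh\|+\eta\vp_j\|h\|.
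\end{equation}
Put $b=\Pi_jLh-ita_j$, where $t\in\R$ is chosen so that
$\langle b,a_j\rangle\in\R$. In the real case $t=0$. In the complex case,
$\langle h,f+g\rangle=\|f\|^2-\|g\|^2$ is real, so
\[
|\Re\langle h,ia_j\rangle|\le0.2\|h\|\le\tfrac14\|h\|\,\|a_j\|.
\]
In either case $\|h-ita_j\|\ge\frac34\|h\|$. Since
$\|\Pi_jLh-h\|\le0.06\|h\|+\|h-\Pi_jh\|$, it follows that
\[
\|b\|\ge\tfrac12\|h\|-\|h-\Pi_jh\|.
\]
By Lemma~\ref{L:Gauss}(ii), the vector $\Re(\overline{\theta_j}J_jb)$ has modulus
at least $c_0n_j^{-1/2}\|b\|$ at $0.85n_j$ or more points of $\Omega_j(U)$. This
vector equals $\Re(\overline{\theta_j}J_j\Pi_jLh)$, because
$\overline{\theta_j}J_ja_j$ is real. So \eqref{E:block} yields
\[
\vp_j\|b\|\lesssim
\big\|\one_{\Omega_j(U)}\Re(\overline{\theta_j}\,\vp_jJ_j\Pi_jLh)\big\|
\le\Lambda(U)+\|Q_jh\|+3\vp_{j+1}\|h\|,
\]
which proves \eqref{E:head}. It remains to estimate $\|h-\Pi_jh\|$. In each of
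the two constructions, $\Delta$ denotes the distance between the measurements of
$f$ and $g$ with respect to the union of the bases.
\medskip

\emph{Proof of} (a).
For $p=1,\dots,r+1$, let $O_p$ be the identity on $W_0$, and on each $W_k$ with
$k\ge1$ let it be the $p$th unitary of Lemma~\ref{L:Kashin}. Let $U_p$, $L_p$ and
$\theta_{p,k}$ be the corresponding objects above. The $U_p$ are the analysis
operators of our bases. The vector
$\Re(\overline{\theta_{p,k}}\,\vp_kJ_k\Pi_kL_ph)$ is a real step vector. Hence
Lemma~\ref{L:Kashin} and \eqref{E:block} give, for $k\ge j$,
\[
c_1\|Q_kh\|\le\max_p
\big\|\one_{\Omega_k(U_p)}\Re(\overline{\theta_{p,k}}\,Q_kU_ph)\big\|
+3\vp_{k+1}\|h\|.
\]
Taking the $\ell_2$ norm over $k\ge j$, we get
$\|h-\Pi_jh\|\lesssim\sum_p\Lambda(U_p)+\eta\vp_j\|h\|$. Together with
\eqref{E:linear} and \eqref{E:head}, this shows that
\[
\vp_j\|h\|\le\tfrac K2\big(\Delta+\eta\vp_j\|h\|\big)
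\]
for any sufficiently large absolute constant $K$. With $\eta=1/K$ we obtain
$d(f,g)\le K\vp_j^{-1}\Delta$.
\medskip

\emph{Proof of} (b).
Take $O=I$, $T_\Phi=U$ and $T_\Psi=U+\delta S$. The latter is invertible since
$\delta<1$. For $k>j$, the set $\Omega=\Omega_k(T_\Phi)\cap\Omega_k(T_\Psi)$ has
at least $0.8n_k$ elements, and $Q_k(T_\Psi-T_\Phi)h=\delta S_kQ_{k-1}h$. The two
operators share the step vector $\theta_k$, so \eqref{E:spread} gives
\[
\delta\|Q_{k-1}h\|\lesssim
\|\one_\Omega\Re(\overline{\theta_k}\,Q_kT_\Phi h)\|
+\|\one_\Omega\Re(\overline{\theta_k}\,Q_kT_\Psi h)\|.
\]
Taking the $\ell_2$ norm over $k>j$, we get
$\delta\|h-\Pi_jh\|\lesssim\Lambda(T_\Phi)+\Lambda(T_\Psi)$. Together with
\eqref{E:linear} and \eqref{E:head}, this shows that
\[
\delta\vp_j\|h\|\le\tfrac K2\big(\Delta+\eta\vp_j\|h\|\big)
\]
for any sufficiently large absolute constant $K$. With $\eta=\delta/K$ we obtain
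$d(f,g)\le K(\delta\vp_j)^{-1}\Delta$.
\end{proof}

\begin{corollary}\label{C:all}
Let $(V_m)$ be a filtration and let $C_0\le G(m)\nearrow\infty$. There is a union
of $r+1$ orthonormal bases which does $G(m)$-stable phase retrieval on $V_m$ for
every $m$, and Lipschitz stable phase retrieval on $\cB_\gamma(R)$ for all
$\gamma>0$ and $R>0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T:general}(a) to $\cK_j=V_j\cup\cB_{1/j}(j)$. Each
$\cB_\gamma(R)$ is contained in one of these cones.
\end{proof}

We finish by collecting the answer to Problem~\ref{P}.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Part (a) follows by homogeneity from Corollary~\ref{C:one} with
$\omega(t)=\log(e/t)$. Theorem~\ref{T:general}, with all $\cK_j=\cB$ and
$G(j)=jC_0$, shows that two Riesz bases, or $r+1$ orthonormal bases, always
suffice. The remaining upper bounds in (b) are Theorem~\ref{T:thin}, and the
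lower bounds are Theorem~\ref{T:lower}. Part (c) follows from
Theorems~\ref{T:lower}(c) and~\ref{T:general}(b).
\end{proof}

\end{document}
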